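# THE CRITICAL AVERAGING RADIUS FOR FINITE ELEMENT OPTIMUM SHEETS IN CONTACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stiffness maximization of a homogeneous variable thickness sheet with constant design bounds and a straight contact boundary. The sheet is discretized by linear triangles of size $\delta$ with elementwise constant thickness. Petersson and Patriksson remove checkerboards from such designs by averaging over pairs of elements. We determine how wide an average must be in order to guarantee strong convergence.

We construct an isotropic problem with smooth data and a unique, constant optimal thickness, together with meshes of congruent triangles whose diagonals are arranged in bands. On these meshes every discrete optimum forms stripes of width proportional to $\sqrt\delta$. Its averages over discs of radius $r\to0$ converge in $L^1$ if and only if $r/\sqrt\delta\to\infty$, and the displacement error in $H^1$ has the exact order $\sqrt\delta$.

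The example is extremal. On a simply connected polygon, the same condition on $r$ suffices for all regular meshes, provided that the design is unique, the displacement is in $H^2$ and the gap is Lipschitz. On uniform meshes, each radius $o(\sqrt\delta)$ fails for some problem with a $C^1$ gap, and each radius tending to zero fails for some problem with a continuous gap.

Key words: optimum sheet; unilateral contact; checkerboard patterns; strong convergence; lower bound

## 1 INTRODUCTION

This paper gives a sharp lower bound on the amount of local averaging needed to recover an optimum sheet from its finite element approximations. We first recall what is known about the convergence of such designs.

### 1.1 Convergence of discretized designs

The optimum sheet problem with contact and possibly vanishing thickness was analysed by Petersson¹. Petersson and Haslinger² proved that finite element designs converge weakly* in $L^\infty$, along subsequences. This permits checkerboards, which Díaz and Sigmund³ attribute to artificial stiffness and Jog and Haber⁴ to an unstable mixed discretization.

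The result closest to the present work is due to Petersson⁵. For nine-node quadrilaterals he proved uniqueness and strong convergence of the thickness, under a regularity and *biaxiality* assumption on the optimal stress. He also showed by an example that the discrete thicknesses need not converge strongly in general. Strong convergence is further known when a filter of fixed radius is built into the model; see Bourdin⁶ and Papadopoulos⁷. Such a filter changes the problem being solved.

### 1.2 Mean-value strategies

Petersson and Patriksson⁸ solve the unmodified problem with linear triangles, and afterwards replace the thickness by its mean on each pair of triangles forming a rectangle. In their Appendix A they prove that this preserves weak* convergence, and they ask for a theory of strong convergence. Similar averaging remains in use⁹.

If the spurious oscillations lived only on the scale of the mesh, then averaging over a fixed or slowly growing number of elements would supply such a theory. Our main contribution, Theorem 4.2, shows that this is false even for smooth data and a unique optimum. On a mesh with $m$ elements, it can be necessary to average over many more than $\sqrt m$ of them. Theorem 3.1 shows that this many suffice for regular problems with a unique design, with no biaxiality or inf-sup condition. We know of no earlier bound of either kind for this problem.

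The example has uniaxial stress. The mesh carries bands of alternating diagonals, and the optimal thickness develops stripes along these bands, with an amplitude that we compute in Theorem 4.1. The use of a banded mesh to prove that a half order is sharp goes back to Peterson's example for linear transport¹⁰. Our displacement field is adapted from the fans of Michell truss theory¹¹. The sufficiency proof uses the renormalization of DiPerna and Lions¹², and a square function estimate for commutators, an idea used by Bresch and Jabin¹³.

### 1.3 Preview

Section 2 states the continuous and discrete problems. Section 3 proves that radii much larger than $\sqrt\delta$ suffice. Section 4 contains the smooth example and the matching lower bound. Section 5 treats uniform meshes, where the stripes are produced by the obstacle.

## 2 FORMULATION OF THE PROBLEM

### 2.1 The continuous problem

The following assumptions hold throughout. The domain $\Omega\subset\mathbb R^2$ is a simply connected Lipschitz polygon with outer normal $n$. Its boundary consists of three parts: a clamped part $\Gamma_d$, which is a nonempty finite union of segments; a contact segment $\Gamma_c$, with $\overline\Gamma_c\cap\overline\Gamma_d=\emptyset$; and the remainder $\Gamma_t$. The gap $g$ is continuous on $\overline\Gamma_c$. The elasticity tensor $E$ is constant, symmetric and elliptic. The bounds $0\le h_{min}<h_{max}$ are constant, and $h_{min}|\Omega|<V\le h_{max}|\Omega|$. Put

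$$W=\{v\in H^1(\Omega)^2\mid v=0\text{ on }\Gamma_d\},\qquad \mathcal U=\{v\in W\mid v\cdot n\le g\text{ on }\Gamma_c\},$$

$$\mathcal H=\Big\{h\in L^\infty(\Omega)\ \Big|\ h_{min}\le h\le h_{max},\ \int_\Omega h=V\Big\}.$$

For square integrable loads $f$ and $t$, let

$$a_h(u,v)=\int_\Omega h\,E\nabla u:\nabla v,\qquad L(v)=\int_\Omega f\cdot v+\int_{\Gamma_t}t\cdot v,\qquad J_h(v)=\tfrac12a_h(v,v)-L(v).$$

The optimum sheet problem is

$$(SJ)\qquad\text{Find }(\tilde u,\tilde h)\in\mathcal U\times\mathcal H:\quad J_h(\tilde u)\le J_{\tilde h}(\tilde u)\le J_{\tilde h}(v),\quad\forall(v,h)\in\mathcal U\times\mathcal H.$$

As for any saddle problem, the solutions form a product set and share one value $\Pi^*$. Fix a solution, and put

$$\sigma=E\nabla\tilde u,\qquad R(w)=a_{\tilde h}(\tilde u,w)-L(w).$$

The second inequality in $(SJ)$ means that $R(v-\tilde u)\ge0$ for all $v\in\mathcal U$. In particular, $R(w)=0$ if $w\in W$ vanishes on $\Gamma_c$. For $w=v-\tilde u$ we have the expansion

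$$J_h(v)=J_h(\tilde u)+\int(h-\tilde h)\,\sigma:\nabla w+R(w)+\tfrac12a_h(w,w).\tag{1}$$

### 2.2 The discretized problem

We use shape regular triangulations that resolve the three boundary parts and have element diameters at most a fixed multiple of $\delta$. Let $W_\delta\subset W$ consist of the continuous, elementwise linear fields. Let $\mathcal U_\delta$ consist of those satisfying $v\cdot n\le g$ at the nodes of $\overline\Gamma_c$, and let $\mathcal H_\delta\subset\mathcal H$ consist of the elementwise constant designs.

The discrete problem $(S\Pi)$ of Reference 8 is to find a saddle point of $J$ on $\mathcal U_\delta\times\mathcal H_\delta$. Solutions exist, as noted there. We denote an *arbitrary* solution by $(u_\delta,h_\delta)$ and its value by $\Pi_\delta$, and we write $q=h_\delta-\tilde h$.

For $v\in W_\delta$, the value $J_h(v)$ depends only on the element means of $h$. Hence

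$$J_h(u_\delta)\le\Pi_\delta\le J_{h_\delta}(v),\qquad\forall(v,h)\in\mathcal U_\delta\times\mathcal H.\tag{2}$$

**Definition 2.1** (Local average) *For $r>0$, $M_rh(x)$ is the mean of $h$ over the intersection of $\Omega$ with the disc of radius $r$ centred at $x$.*

We write $I$ for nodal interpolation, $\|\cdot\|$ for the $L^2$ norm, and $\kappa_r$ for the indicator of the disc $|x|<r$ divided by its area. The notation $a\ll b$ means that $a/b\to0$ as $\delta\to0$. Constants $C$ do not depend on $\delta$, and $\rightharpoonup$ denotes weak* convergence in $L^\infty$. Since designs are uniformly bounded, their convergence in $L^1$ is equivalent to convergence in any $L^p$, $p<\infty$.

## 3 CONVERGENCE OF WIDE AVERAGES

In this section we assume that

**(A)** $\tilde u\in H^2(\Omega)^2$, the gap $g$ is Lipschitz, and $\tilde h$ is the only optimal design.

We put $\Gamma_0=\overline\Gamma_d\cup\overline\Gamma_c$.

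### 3.1 Basic estimates

**Lemma 3.1** *Under (A), $q\rightharpoonup0$ and, with $w=u_\delta-\tilde u$,*

$$|\Pi_\delta-\Pi^*|+a_{\tilde h}(w,w)+a_{h_\delta}(w,w)\le C\delta.\tag{3}$$

*Moreover, for each $v\in H^2(\Omega)^2$ that vanishes on $\Gamma_0$,*

$$\Big|\int q\,\sigma:\nabla v\Big|\le C\sqrt\delta\,\|\nabla v\|+C\delta\|\nabla^2v\|.\tag{4}$$

**Proof** Fix a smooth $v_0\in W$ with $v_0\cdot n=1$ on $\Gamma_c$. There $u_\delta\cdot n\le Ig\le g+C\delta$, so $u_\delta-C\delta v_0\in\mathcal U$, and hence $R(w)\ge-C\delta$. By (1) and (2),

$$\Pi^*-C\delta+\tfrac12a_{\tilde h}(w,w)\le J_{\tilde h}(u_\delta)\le\Pi_\delta.$$

Since $I\tilde u\in\mathcal U_\delta$, and $u_\delta$ minimizes $J_{h_\delta}$ on this convex set,

$$\Pi_\delta+\tfrac12a_{h_\delta}(I\tilde u-u_\delta,I\tilde u-u_\delta)\le J_{h_\delta}(I\tilde u)\le J_{h_\delta}(\tilde u)+C\delta\le\Pi^*+C\delta.$$

These two chains give (3).

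Let $h$ be a weak* accumulation point of $h_\delta$. The second chain shows that $J_h(\tilde u)=\Pi^*$. For smooth $v\in\mathcal U$, passing to the limit in $J_{h_\delta}(Iv)\ge\Pi_\delta$ gives $J_h(v)\ge\Pi^*$. Smooth fields are dense in $\mathcal U$. (This is standard for $g=0$, see Reference 14. The general case follows by approximating $g$ uniformly from above by smooth functions and subtracting a small multiple of $v_0$.) Thus $(\tilde u,h)$ solves $(SJ)$, and $h=\tilde h$.

For $v$ as in (4) we have $a_{h_\delta}(u_\delta,Iv)=L(Iv)=a_{\tilde h}(\tilde u,Iv)$. Therefore

$$\int q\,\sigma:\nabla v=-a_{h_\delta}(w,Iv)+\int q\,\sigma:\nabla(v-Iv),$$

and (4) follows from (3) and the interpolation estimate. ∎

**Lemma 3.2** *Assume (A). Suppose that $\tilde h\pm k\in\mathcal H$, and that $\int k\,\sigma:\nabla v=0$ for all Lipschitz $v$ vanishing near $\Gamma_0$. Then $k=0$.*

The proof consists in checking the contact conditions for $\tilde h+k$, and is given in Appendix A.

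### 3.2 Convergence result

**Theorem 3.1** (A sufficient radius) *Assume (A). If $\sqrt\delta\ll r\ll1$, then $M_rh_\delta\to\tilde h$ in $L^1(\Omega)$.*

**Proof** Extend $q$ by zero, and extend $\sigma$ to a field in $H^1(\mathbb R^2)$. Let $\rho\ge0$ be an even mollifier supported in the unit disc, and put $K^{ij}(y)=\partial_i(y_j\rho(y))$. A subscript $\varepsilon$ denotes the usual rescaling of a kernel, and $q^\varepsilon=\rho_\varepsilon*q$.

*Step 1 (Choice of a scale).* The kernels $K^{ij}$ have mean zero, so Plancherel's theorem gives

$$\sum_{i,j}\int_0^\infty\|K^{ij}_\varepsilon*q\|^2\,\frac{d\varepsilon}{\varepsilon}\le C\|q\|^2\le C.$$

Put $\Lambda=r/\sqrt\delta$. Some $\varepsilon\in[\Lambda^{1/3}\sqrt\delta,\Lambda^{2/3}\sqrt\delta]$ then satisfies $\sum\|K^{ij}_\varepsilon*q\|^2\le C/\log\Lambda$. With this choice,

$$\sqrt\delta\ll\varepsilon\ll r,\qquad\|K^{ij}_\varepsilon*q\|\to0.\tag{5}$$

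*Step 2 (Approximate equilibrium).* Apply (4) to $v=\rho_\varepsilon*\varphi$, where $\varphi$ is supported in a fixed compact subset of $\mathbb R^2\setminus\Gamma_0$. The right-hand side is at most $C(\sqrt\delta/\varepsilon+\delta/\varepsilon^2)\|\varphi\|$. Hence $\rho_\varepsilon*\operatorname{div}(q\sigma)\to0$ in $L^2_{loc}(\mathbb R^2\setminus\Gamma_0)$. Next,

$$\operatorname{div}(q^\varepsilon\sigma)-\rho_\varepsilon*\operatorname{div}(q\sigma)=q^\varepsilon\operatorname{div}\sigma+\int q(x-y)\,[\sigma(x)-\sigma(x-y)]\nabla\rho_\varepsilon(y)\,dy.$$

The bracket differs from $\sum_jy_j\partial_j\sigma(x)$ by $o(|y|)$ in $L^2(dx)$, and $q$ is uniformly bounded. The right-hand side therefore equals

$$\sum_{i,j}(K^{ij}_\varepsilon*q)\,(\partial_j\sigma)e_i+o(1)\qquad\text{in }L^2,$$

where $e_1,e_2$ are the coordinate vectors. The factors $K^{ij}_\varepsilon*q$ are uniformly bounded and satisfy (5). Thus, on $\mathbb R^2\setminus\Gamma_0$, the field $\operatorname{div}(q^\varepsilon\sigma)$ is bounded in $L^2_{loc}$ and tends to zero in $L^1_{loc}$.

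*Step 3 (The amplitude of the oscillation).* Pass to a subsequence with $|q^\varepsilon|\rightharpoonup G$. Then $G=0$ outside $\Omega$. Since $\operatorname{div}(|q^\varepsilon|\sigma)=\operatorname{sgn}(q^\varepsilon)\operatorname{div}(q^\varepsilon\sigma)$, Step 2 and density give

$$\int_\Omega G\sigma:\nabla v=0\qquad\text{for all }v\in H^1(\Omega)^2\text{ vanishing near }\Gamma_0.\tag{6}$$

Because $q^\varepsilon\rightharpoonup0$, its positive and negative parts both tend weakly* to $G/2$. The design bounds then imply

$$G/2\le\min\{h_{max}-\tilde h,\ \tilde h-h_{min}\}.\tag{7}$$

By Step 2, $\sigma\nabla q^\varepsilon$ is bounded in $L^2_{loc}(\Omega)$. Consequently

$$\nabla(q^\varepsilon\det\sigma)=(\operatorname{adj}\sigma)\,\sigma\nabla q^\varepsilon+q^\varepsilon\nabla\det\sigma$$

is bounded in $L^1_{loc}(\Omega)$. By Rellich's theorem, the weakly null sequence $q^\varepsilon\det\sigma$ converges strongly in $L^1_{loc}(\Omega)$. Hence $G\det\sigma=0$.

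*Step 4 ($G=0$).* Suppose that $G\neq0$. By (6), the rows of $G\sigma$ are rotated gradients of functions $\Psi_1,\Psi_2\in H^1(\Omega)$. Since $\det(G\sigma)=0$, we have $G\sigma\nabla\Psi_i=0$.

If $G\sigma\ne0$, one of the $\Psi_i$ is not almost everywhere constant on $\{G>0\}$, because the gradient of a Sobolev function vanishes almost everywhere on a level set. Call this function $\Psi$. If $G\sigma=0$, take $\Psi=x_1$.

Let $\alpha$ be the $G$-weighted mean of $\arctan\Psi$, and put

$$F=\frac{\arctan\Psi-\alpha}{2\pi},\qquad k=FG.$$

Then $k\ne0$, $\int k=0$ and $|k|\le G/2$, so $\tilde h\pm k\in\mathcal H$ by (7). Since $G\sigma\nabla F=0$, equation (6) gives

$$\int k\,\sigma:\nabla v=\int G\sigma:\nabla(Fv)=0$$

for all Lipschitz $v$ vanishing near $\Gamma_0$. This contradicts Lemma 3.2.

*Step 5 (Conclusion).* We have shown that $\|q^\varepsilon\|_{L^1}\to0$. Since $|M_rq|\le C|\kappa_r*q|$ and $\|\kappa_r-\kappa_r*\rho_\varepsilon\|_{L^1}\le C\varepsilon/r$, it follows that $M_rq\to0$ in $L^1$. Finally, $M_r\tilde h\to\tilde h$. ∎

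## 4 A LOWER BOUND FOR SMOOTH DATA

### 4.1 The sheet

Let $\Omega=(0,1)^2$, $\Gamma_c=\{0\}\times(0,\frac14)$ and $\Gamma_d=\{0\}\times(\frac34,1)$. The material is isotropic and in plane stress, with Young's modulus 1 and any Poisson ratio $0<\nu\le\frac12$. Take any $h_{min}\ge0$ and $0<\mu\le(h_{max}-h_{min})/4$, and put $\tilde h\equiv V=h_{min}+\mu$.

Choose $T\in C^\infty(\mathbb R)$ with $T=0$ on $(-\infty,\frac14]$, $T=\sqrt\nu$ on $[\frac34,\infty)$, and $T'>0$ in between. The equation $x_2=\xi+x_1T(\xi)$ defines a smooth function $\xi$ on $\overline\Omega$, whose level sets are segments issuing from the left edge. We abbreviate $T(\xi(x))$ by $T$, and put

$$\theta=\arctan T,\qquad\tau=(\cos\theta,\sin\theta),\qquad\tau^\perp=(-\sin\theta,\cos\theta),\qquad D=\{x\in\Omega\mid\tfrac14<\xi<\tfrac34\}.$$

Then

$$\nabla\xi=\frac{(-T,1)}{1+x_1T'}=|\nabla\xi|\,\tau^\perp.\tag{8}$$

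With $\theta_1=\arctan\sqrt\nu$, define $\tilde u$ by

$$\nabla\tilde u=\nu\,\mathrm{Id}-(1+\nu)\,\tau\otimes\tau-\big[\sqrt\nu+(1+\nu)(\theta_1-\theta)\big](e_2\otimes e_1-e_1\otimes e_2).\tag{9}$$

The $\theta$-derivative of the right-hand side is $-2(1+\nu)\,\tau\otimes\tau^\perp$, and $\nabla\theta$ is parallel to $\tau^\perp$. So (9) is indeed a gradient, and

$$c\stackrel{\rm def}{=}\tfrac12\cos\theta\;\tau\cdot\partial_1\partial_2\tilde u=(1+\nu)\sin\theta\cos\theta\;\partial_2\theta.\tag{10}$$

The function $c$ is positive in $D$ and zero elsewhere in $\Omega$. Where $\theta=\theta_1$, formula (9) gives $\partial_2\tilde u=0$, so we may normalize $\tilde u$ to vanish on $\Gamma_d$. Hooke's law yields

$$\sigma=-\tau\otimes\tau,\qquad\sigma:\nabla\tilde u=1.$$

We take $f=-\operatorname{div}(\tilde h\sigma)$, $t=\tilde h\sigma n$ and $g=\tilde u\cdot n$. On $\Gamma_c$ the field $\tilde u$ is affine. Hence the obstacle is straight, and $\mathcal U_\delta\subset\mathcal U$.

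**Lemma 4.1** *The pair $(\tilde u,\tilde h)$ is the unique solution to $(SJ)$, and $J_h(\tilde u)=\Pi^*$ for all $h\in\mathcal H$. In particular, (A) holds.*

**Proof** The energy density is constant, so $J_h(\tilde u)$ does not depend on $h\in\mathcal H$. By Green's formula, $R(w)=-\tilde h\int_{\Gamma_c}w\cdot n$, so $R(v-\tilde u)\ge0$ on $\mathcal U$. Thus the pair is a solution. The displacement is unique by Korn's inequality.

If $h$ is also optimal, then $\int(h-\tilde h)\,\sigma:\nabla v=0$ for all smooth $v$ vanishing on the left edge. For $v=\varphi\tau$ we have $\sigma:\nabla v=-\tau\cdot\nabla\varphi$. This can be made any smooth function by integrating along the segments. Hence $h=\tilde h$. ∎

### 4.2 The meshes

Divide $\Omega$ into squares $Q$ with side $\delta$ and centres $x_Q$, where $1/\delta$ is a multiple of four. Let $S$ be the 1-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. Given a period $\ell>0$, put

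$$s=S(\xi(x_Q)/\ell)\quad\text{on }Q.$$

Cut $Q$ by its descending diagonal if $s=1$, and by its ascending diagonal if $s=-1$. These meshes consist of equal triangles paired into squares, as in Appendix A of Reference 8. If $\delta\ll\ell\ll1$, then periodic averaging in $\xi$ gives

$$s\rightharpoonup0,\qquad\limsup\|s-z(\xi/\ell)\|_{L^1(\Omega)}\le\|S-z\|_{L^1(0,1)}\tag{11}$$

for every continuous 1-periodic $z$.

On each square, let $\chi=1$ on the triangle containing the bottom edge and $\chi=-1$ on the other. For $v\in W_\delta$ with corner values $v_{ij}$ on $Q$, put $\Delta_Qv=(v_{11}-v_{10}-v_{01}+v_{00})/\delta^2$, and let $\langle\nabla v\rangle_Q$ be the mean gradient. Reading off the derivatives along the four edges gives

$$\nabla v=\langle\nabla v\rangle_Q-\tfrac\delta2\,\chi\,\Delta_Qv\otimes(1,s).$$

Consequently, at each point of $Q$,

$$\sigma:\nabla v=\sigma:\langle\nabla v\rangle_Q+\tfrac\delta2\,\chi\,(1+sT)\cos\theta\;\tau\cdot\Delta_Qv.\tag{12}$$

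Because the stress is uniaxial, the choice of diagonal enters only through the scalar factor $1+sT$. A checkerboard whose amplitude is inversely proportional to this factor therefore passes from one band to the next with only a small equilibrium error.

The next two lemmas supply comparison displacements and comparison designs. In both we assume that

$$\delta\ll\ell\ll\sqrt\delta.\tag{13}$$

**Lemma 4.2** *Let $b\in C_c^\infty(D)$, and let $z$ be smooth and 1-periodic with mean zero. There is $v\in\mathcal U_\delta$ such that $w=v-\tilde u$ vanishes on $\Gamma_c$, $|\nabla w|\le C\ell$, and, uniformly in $\Omega$,*

$$\sigma:\nabla w=\delta\,\chi\,(1+sT)\big(c+b\,z(\xi/\ell)\big)+o(\delta).\tag{14}$$

*For $b=0$ one may take $v=I\tilde u$.*

**Proof** Let $Z$ be periodic with $Z''=z$, and put

$$\beta=\frac{2b}{\cos\theta\,\partial_1\xi\,\partial_2\xi},\qquad\varphi=\tilde u+\ell^2\beta\,Z(\xi/\ell)\,\tau,\qquad v=I\varphi.$$

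The denominator does not vanish in $D$, so $\beta\in C_c^\infty(D)$. As $\tilde u$ is affine on $\Gamma_c$, we have $w=0$ there. The second derivatives of $\varphi$ are bounded, which gives $|\nabla w|\le C\ell$. The third derivatives are $O(1/\ell)$, so for $x\in Q$,

$$\langle\nabla v\rangle_Q=\nabla\varphi(x_Q)+O(\delta^2/\ell),\qquad\Delta_Qv=\partial_1\partial_2\varphi(x)+O(\delta/\ell).$$

By (9),

$$\sigma(x):\nabla\tilde u(x_Q)=(1+\nu)\big(\tau(x)\cdot\tau(x_Q)\big)^2-\nu=1+O(\delta^2).$$

Since $\tau\cdot\nabla\xi=0$, we also have $\sigma(x):\nabla(\varphi-\tilde u)(x_Q)=O(\ell^2+\delta\ell)$. By (13), the first term on the right of (12) is thus $1+o(\delta)$. For the second term, (10) gives

$$\tfrac12\cos\theta\;\tau\cdot\partial_1\partial_2\varphi=c+b\,z(\xi/\ell)+O(\ell).$$

Subtracting $\sigma:\nabla\tilde u=1$ proves (14). ∎

**Lemma 4.3** *(i) Let $B=B_\delta$ be uniformly bounded, supported in a fixed compact subset of $\Omega$, and Lipschitz with constant $\Lambda$, where $1\le\Lambda\ll1/\delta$. Put $k=\chi B(x_Q)/(1+sT(\xi(x_Q)))$ on each $Q$. Then $\int k=0$ and, uniformly for $v\in W_\delta$,*

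$$\int k\,\sigma:\nabla(v-\tilde u)\ge\delta\int Bc-o(\delta)-C\delta\Lambda\|\nabla(v-\tilde u)\|.$$

*(ii) For $b$ and $z$ as in Lemma 4.2, there is a function $k=b\,z(\xi/\ell)+O(\ell)$ with $\int k=0$ and*

$$\Big|\int k\,\sigma:\nabla w\Big|\le C\ell\|\nabla w\|,\qquad\forall w\in W.$$

**Proof** (i) The function $k$ has mean zero on each square. By (14) with $b=0$, the field $I\tilde u-\tilde u$ contributes $\delta\int Bc+o(\delta)$.

For $w=v-I\tilde u\in W_\delta$, freeze $\sigma$ at the centre of each square. This costs at most $C\delta\|\nabla w\|$. By (12), the resulting integral is

$$\tfrac{\delta^3}2\sum_Q(B\cos\theta\;\tau)(x_Q)\cdot\Delta_Qw,$$

in which $s$ no longer appears. Now $\delta\Delta_Qw$ is the difference between the values of $\partial_1w$ on the top and bottom edges of $Q$. Summation by parts in each column therefore bounds the sum by $C\delta\Lambda\|\nabla w\|$. Finally, $\|\nabla w\|\le\|\nabla(v-\tilde u)\|+C\delta$ and $\delta^2\Lambda=o(\delta)$.

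(ii) Let $Y$ be a periodic primitive of $z$, and put $k=\ell\,\partial_2\big(b\,Y(\xi/\ell)/\partial_2\xi\big)$. This function has the stated form and zero integral, and its $O(\ell)$ part satisfies the estimate.

Write $\nabla^\perp=(\partial_2,-\partial_1)$. By (8), $z(\xi/\ell)\,\tau=\ell\,\nabla^\perp[Y(\xi/\ell)]/|\nabla\xi|$. With $\beta_i=b\tau_i/|\nabla\xi|\in C_c^\infty(D)$, we obtain

$$\int b\,z(\xi/\ell)\,\sigma:\nabla w=-\ell\sum_i\int\beta_i\nabla^\perp[Y(\xi/\ell)]\cdot\nabla w_i=\ell\sum_i\int Y(\xi/\ell)\,\nabla^\perp\beta_i\cdot\nabla w_i,$$

and the estimate follows. ∎

### 4.3 Formation of stripes

**Theorem 4.1** (Amplitude of the stripes) *Consider the problem of Section 4.1 on any sequence of the above meshes satisfying (13). Then every choice of solutions to $(S\Pi)$ satisfies*

$$\frac{\Pi_\delta-\Pi^*}{\delta}\to\Pi_1\stackrel{\rm def}{=}\mu\int_Dc\,(1-T^2)>0,\tag{15}$$

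$$s\,(h_\delta-\tilde h)\rightharpoonup-\mu T\quad\text{in }L^\infty(D),\tag{16}$$

$$\liminf\ \ell^{-1}\|\nabla(u_\delta-\tilde u)\|\ge c_1>0,\tag{17}$$

*where $c_1$ does not depend on the sequence.*

Together with $q\rightharpoonup0$, (16) says that in $D$ the mean thickness of the bands $s=\pm1$ tends to $\tilde h\mp\mu T$. For $h_{min}=0$ and $\nu=0.3$, the deviation from $\tilde h$ ranges up to almost 55 per cent.

**Proof** *Step 1 (A striped design).* Fix $0<\eta<1$, fix $\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$, and put $\gamma=\eta(1-\sqrt\nu)/2$. Choose a smooth 1-periodic function $z_0$ with values in $[-1,1]$ and mean $-\gamma$, which equals $-1$ on a neighbourhood of $[\frac12,1]$. For small $\delta$ we have $z_0(\xi/\ell)\le s$ in $\Omega$.

Take $k_1$ from Lemma 4.3(i) with $B=(1-\eta)\mu\zeta(1-T^2)$. Take $k_2$ from Lemma 4.3(ii) with $b=-\mu\zeta T$ and $z=z_0+\gamma$. The design $h=\tilde h+k_1+k_2$ has volume $V$, and

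$$\frac{h-h_{min}}\mu=1+(1-\eta)\,\chi\,\zeta\,(1-sT)-\zeta T\big(z_0(\xi/\ell)+\gamma\big)+o(1).$$

The right-hand side is at most $2(1+\sqrt\nu)+o(1)<4$. It is at least

$$1-\zeta+\zeta\big(\eta(1-sT)-\gamma\big)-o(1)\ge\gamma-o(1).$$

Hence, for small $\delta$, $h\in\mathcal H$ and $h\ge\mu\gamma/2$.

Let $w=u_\delta-\tilde u$, so that $R(w)\ge0$. From (1), (2), Lemma 4.3 and Korn's inequality,

$$\Pi_\delta-\Pi^*\ge\delta\int Bc-o(\delta)-C\ell\|\nabla w\|+C^{-1}\|\nabla w\|^2\ge\delta\int Bc-o(\delta),$$

where we used $\ell^2\ll\delta$. Letting $\delta\to0$, and afterwards $\eta\to0$ and $\zeta\uparrow1$, we find

$$\liminf\frac{\Pi_\delta-\Pi^*}\delta\ge\Pi_1.\tag{18}$$

*Step 2 (Every optimum is striped).* Write $h_\delta=\overline h+A\chi$, with $\overline h$ and $A$ constant on each square. The lower design bound gives $A\le\overline h-h_{min}$. Since $A\chi\rightharpoonup0$, Lemma 3.1 gives $\overline h-h_{min}\rightharpoonup\mu$. By (3), we may pass to a subsequence along which

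$$A\rightharpoonup A_0,\qquad sA\rightharpoonup A_1,\qquad(\Pi_\delta-\Pi^*)/\delta\to\Pi'.$$

Then $A_0\le\mu$.

Insert the displacement of Lemma 4.2 into (2), and expand by (1). Here $R(w)=0$ and $a_{h_\delta}(w,w)=O(\ell^2)=o(\delta)$. The factor multiplying $\delta\chi$ in (14) varies by $o(1)$ on each square, so $\overline h-\tilde h$ contributes $o(\delta)$. Therefore

$$\frac{\Pi_\delta-\Pi^*}\delta\le\int_DA\,(1+sT)\big(c+b\,z(\xi/\ell)\big)+o(1).$$

Let $\delta\to0$, and then let $z\to S$ in $L^1(0,1)$. By (11) and (18),

$$\Pi_1\le\Pi'\le\int_Dc\,(A_0+TA_1)+\int_Db\,(A_1+TA_0).\tag{19}$$

This holds for every $b\in C_c^\infty(D)$, so $A_1=-TA_0$ in $D$. Now (19) reads

$$\mu\int_Dc\,(1-T^2)\le\Pi'\le\int_Dc\,(1-T^2)A_0.$$

Since $A_0\le\mu$ and the weight is positive, we conclude that $\Pi'=\Pi_1$ and $A_0=\mu$ in $D$. The nonnegative function $\overline h-h_{min}-A$ thus tends to zero in $L^1(D)$. Hence, in $D$,

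$$sq=s(\overline h-h_{min}-A)+sA-s\mu+sA\chi\rightharpoonup A_1=-\mu T.$$

The limits do not depend on the subsequence, which proves (15) and (16).

*Step 3 (The displacement error).* Take $k$ from Lemma 4.3(i) with $B=\mu\zeta\,(1+Tz_0(\xi/\ell))$ and $\Lambda=C/\ell$. Since $z_0(\xi/\ell)\le s$, we have $|k|\le\mu$, so $\tilde h+k\in\mathcal H$. By (1) and (2),

$$\frac{\Pi_\delta-\Pi^*}\delta\ge\mu\int_D\zeta\,(1-\gamma T)\,c-o(1)-\frac C\ell\|\nabla(u_\delta-\tilde u)\|.$$

Fix $\zeta$ and $\gamma$ so that the first term on the right exceeds $\Pi_1$. This is possible because $\mu\int_Dc>\Pi_1$. Then (15) implies (17). ∎

### 4.4 The critical radius

**Theorem 4.2** (The lower bound) *For the problem of Section 4.1 there is $\lambda>0$ such that, on the meshes with $\ell=\lambda\sqrt\delta$, every choice of solutions to $(S\Pi)$ has the following properties.*

*(a) For radii $r=r(\delta)\to0$, one has $M_rh_\delta\to\tilde h$ in $L^1(\Omega)$ if and only if $r/\sqrt\delta\to\infty$.*

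*(b) If $h_\delta$ is replaced by its mean values on any partition of $\Omega$ into patches of diameter $o(\sqrt\delta)$, its $L^1$ distance from $\tilde h$ has a positive lower limit.*

*(c) For small $\delta$,*

$$C^{-1}\sqrt\delta\le\|\nabla(u_\delta-\tilde u)\|\le C\sqrt\delta,\qquad C^{-1}\delta\le\Pi_\delta-\Pi^*\le C\delta.$$

**Proof** We claim that for some $\lambda>0$ and all small $\delta$, every solution on the mesh with $\ell=\lambda\sqrt\delta$ satisfies

$$\int_Dsq\le-\frac\mu2\int_DT,\qquad\|\nabla(u_\delta-\tilde u)\|\ge\frac{c_1\ell}2,\qquad\Pi_\delta-\Pi^*\ge\frac{\Pi_1\delta}2.\tag{20}$$

Otherwise, for each $j$ there would be a $\delta_j<j^{-4}$ and a solution violating (20) for $\ell_j=\sqrt{\delta_j}/j$. This sequence satisfies (13), which contradicts Theorem 4.1.

Part (c) follows from (20), (3) and Korn's inequality. For (b), the patches on which $s1_D$ is not constant have total area $o(1)$. Patchwise averaging therefore changes $\int_Dsq$ by $o(1)$, and (20) applies.

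The sufficiency in (a) is Theorem 3.1. For the necessity, suppose that $M_rq\to0$ in $L^1$ along a sequence with $r/\ell\to\alpha\in[0,\infty)$. Let $\Phi(\omega)$ be the mean of $\cos(\omega y_1)$ over the unit disc. This is an entire function with $\Phi(0)=1$, so its zeros are isolated.

For an integer $j$ and $\beta\in C_c^\infty(D)$, put $\varphi=\beta e^{2\pi ij\xi/\ell}$. Since $r^2/\ell\to0$, Taylor's formula gives, uniformly,

$$\kappa_r*\varphi=\Phi(2\pi j\alpha|\nabla\xi|)\,\varphi+o(1).$$

For small $r$ we also have $\int q\,(\kappa_r*\varphi)=\int(M_rq)\,\varphi$, and this tends to zero. Every weak* accumulation point $q_j$ of $qe^{2\pi ij\xi/\ell}$ therefore satisfies

$$q_j\,\Phi(2\pi j\alpha|\nabla\xi|)=0\quad\text{in }D.$$

By (8), $|\nabla\xi|$ is strictly decreasing along each segment $\xi=\text{const}$ in $D$. The second factor is thus nonzero almost everywhere, and $q_j=0$ in $D$.

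It follows that $\int_Dq\,z(\xi/\ell)\to0$ for every trigonometric polynomial $z$. By (11), $\int_Dsq\to0$, which contradicts (20). ∎

Part (b) covers the mean-value strategy of Reference 8, and every variant of it that uses a fixed number of neighbouring elements. Part (c) shows that linear elements lose half an order here, although $\tilde u$ is infinitely smooth and the contact condition is imposed exactly.

## 5 LOWER BOUNDS ON UNIFORM MESHES

We now let $\delta$ run through the negative powers of two, and cut every square by its ascending diagonal. The stripes will come from small dents in the obstacle, placed opposite the contact nodes.

**Theorem 5.1** (Stripes caused by the obstacle) *Let radii $r(\delta)\to0$ be given. There is a problem on the unit square, with an isotropic material, bounded loads, a continuous gap $g\ge0$ and a unique solution whose displacement is affine, such that*

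$$\limsup_{\delta\to0}\|M_{r(\delta)}h_\delta-\tilde h\|_{L^1}>0$$

*for every choice of discrete solutions on the uniform meshes. If $r\ll\sqrt\delta$, then $g$ can be taken in $C^1$, so that (A) holds.*

**Proof** Take Young's modulus 1, $\nu=0$, $h_{min}=0$, $h_{max}=1$, $\Gamma_d=(0,\frac14)\times\{0\}$ and $\Gamma_c=(\frac12,1)\times\{0\}$. Let $\lambda$ be a large power of two, fixed in Step 3, and put $d=\lambda^{-2}$. In this proof the constants $C$ are absolute.

*Step 1 (The data).* At stage $j=1,2,\dots$ we choose a mesh size $\delta_j$, and let $\ell_j$ be the least integer power of two with

$$\ell_j\ge16j\max\{\delta_j^{3/4},r(\delta_j)\}.$$

We select non-overlapping dyadic intervals of length $\ell_j$ in $(\frac12,1)$, called *cells*, which avoid all earlier dents and have total length at least $\frac14$. Around each node in the open middle quarter of a cell we place a *dent*, that is, an open interval of length $2^{-j-7}\delta_j$. The union $O$ of the dents of all stages has length at most $1/128$.

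Let $g_j\ge0$ consist of one smooth bump in each new dent, with maximum $\lambda\ell_j^2$ at the node and slope at most $C\lambda2^j\ell_j^2/\delta_j$. Put $g_{<j}=\sum_{i<j}g_i$. We take $\delta_j$ so small that the cells exist and, with $\ell_0=1$,

$$\ell_j\le d,\qquad\lambda\ell_j^2\le\ell_{j-1}^2/4,\qquad\|Ig_{<j}-g_{<j}\|_\infty\le\ell_j^2.\tag{21}$$

The last condition can be met because $g_{<j}$ is smooth and $\ell_j^2\ge\delta_j^{3/2}$. If $r\ll\sqrt\delta$, we also require $\ell_j^2\le4^{-j}\delta_j$. Then $g=\sum g_j$ is continuous, and in the latter case it is $C^1$.

Put $\tilde u=-x_2e_2$, so that $\sigma=-e_2\otimes e_2$. Let $\tilde h=x_2/3$ if $x_1\in O$, and $\tilde h=1/3$ otherwise. Take

$$V=\int\tilde h,\qquad f=(\partial_2\tilde h)\,e_2,\qquad t=\tilde h\sigma n.$$

Then $R(w)=\int_{\Gamma_c}p\,w_2$, where $p=0$ on $O$ and $p=1/3$ elsewhere. The energy density is constant, $pg=0$, and $\tilde h>0$ almost everywhere. The proof of Lemma 4.1, with vertical segments, shows that $(\tilde u,\tilde h)$ is the unique solution and that $J_h(\tilde u)=\Pi^*$ on $\mathcal H$.

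From now on $\delta=\delta_j$, $\ell=\ell_j$, and the cells are those of stage $j$.

*Step 2 (A design that avoids the dents).* Define $\hat p(x_1)$ to be zero outside the cells and $-p$ on the middle half of each cell. On the two outer quarters, let it take the constant values for which $\hat p$ and $x_1\hat p$ have zero integral over the cell. These values lie in $[0,\frac23]$, because the centroid of the removed pressure lies between the centres of the outer quarters.

Thus $\hat p=\Theta''$, where $\Theta$ vanishes outside the cells, $|\Theta'|\le\ell$ and $|\Theta|\le\ell^2$. Put $\beta(x_2)=(1-x_2^4)^2$ and $h=\tilde h+\hat p\beta$. Then $h\in\mathcal H$ and $h\ge x_2^4/3$, so $|\beta'|+|\beta''|\le C\sqrt h$.

For $w=u_\delta-\tilde u$, integration by parts in (1), using $\beta'(0)=\beta(1)=\beta'(1)=0$, gives

$$J_h(u_\delta)-\Pi^*=\int_{\Gamma_c}(p+\hat p)\,w_2+\int\big[\Theta\beta''\,\partial_1w_1-\Theta'\beta'\,(\partial_2w_1+\partial_1w_2)\big]+\tfrac12a_h(w,w).$$

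By Young's inequality, the last two terms add up to at least $-C\ell^2$.

In the first term, $w_2\ge-Ig$ and $0\le p+\hat p\le1$. The factor $p+\hat p$ vanishes wherever $g_{<j}>0$ or $Ig_j>0$. Also $\sum_{i>j}g_i\le\ell^2$ by (21). Together with the last condition in (21), this gives $\int(p+\hat p)\,Ig\le2\ell^2$. By (2),

$$\Pi_\delta-\Pi^*\ge-C\ell^2.\tag{22}$$

*Step 3 (Every optimum is thin above the dents).* Let $\varphi(x_1)$ consist of symmetric tent functions of height one over the middle quarters of the cells. Then $|\varphi'|\le8/\ell$ and

$$\int p\varphi\ge\tfrac13\big(\tfrac1{32}-\tfrac1{128}\big)=\tfrac1{128}.$$

Put $w=-\lambda\ell^2\,I\big[\varphi(x_1)(1-x_2/d)_+\big]\,e_2$. The dents ensure that $\tilde u+w\in\mathcal U_\delta$. The field $w$ vanishes for $x_2\ge d$, and for $x_2<d$ it satisfies

$$\sigma:\nabla w=-\frac{\lambda\ell^2}d\big(\varphi+O(\delta/\ell)\big),\qquad|\nabla w|\le C\lambda\ell.$$

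Hence $a_{h_\delta}(w,w)\le C\lambda^2\ell^2d=C\ell^2$. Further, $R(w)=-\lambda\ell^2\int p\varphi$. Combining (1), (2) and (22), and dividing by $\lambda\ell^2$, we obtain

$$\frac1d\int_{\{x_2<d\}}q\varphi\le-\frac1{128}+\frac C\lambda+\frac{C\delta}\ell.$$

Fix $\lambda$ so that $C/\lambda\le1/256$.

Let $\psi=\varphi\,1_{\{0<x_2<d\}}$. We have $\|\kappa_r*\psi-\psi\|_{L^1}\le Cr/\ell\le C/j$, and $M_rq=\kappa_r*q$ outside a boundary strip of area $O(r)$. Therefore

$$\limsup_{j\to\infty}\int(M_rq)\,\psi\le-\frac d{256}.$$

Since $|\psi|\le1$ and $M_r\tilde h\to\tilde h$ in $L^1$, the theorem follows. ∎

## 6 CONCLUSIONS

For linear triangles with elementwise constant thickness, spurious design oscillations are not confined to the scale of the mesh. For the problems satisfying (A), a radius $r\to0$ guarantees strong convergence of the averaged designs on all regular meshes exactly when $r/\sqrt\delta\to\infty$. The necessity is already shown by one isotropic sheet with smooth data and a constant optimal thickness. If the gap is merely continuous, no radius tending to zero works for all problems, even on uniform meshes.

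The smooth example uses banded diagonals, while the examples on uniform meshes use an obstacle and a load adapted to the given radius. Whether smooth data on a uniform mesh can produce stripes much wider than the elements is not settled here.

## Appendix

## A PROOF OF LEMMA 3.2

We show that $(\tilde u,\tilde h+k)$ solves $(SJ)$; the lemma then follows from the uniqueness in (A). The affine function $h\mapsto J_h(\tilde u)$ is maximal on $\mathcal H$ at the midpoint of $\tilde h\pm k$, so $J_{\tilde h+k}(\tilde u)=\Pi^*$. By (1), it remains to prove that

$$R(v-\tilde u)+\int k\,\sigma:\nabla(v-\tilde u)\ge0,\qquad\forall v\in\mathcal U.\tag{23}$$

Extend $k$ and $\tilde h$ by zero. Let $k_0,h_0\in L^\infty(\Gamma_c)$ be weak* limits, along a common sequence $\varepsilon\to0$, of

$$\frac1\varepsilon\int_\varepsilon^{2\varepsilon}k(x-yn)\,dy\qquad\text{and}\qquad\frac1\varepsilon\int_\varepsilon^{2\varepsilon}\tilde h(x-yn)\,dy.$$

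Since $|k|\le\tilde h$, we have $|k_0|\le h_0$.

Let $\eta_\varepsilon$ be the function of the distance to $\Gamma_c$ that equals one up to distance $\varepsilon$, equals zero beyond $2\varepsilon$, and is linear in between. For smooth $w$ vanishing near $\overline\Gamma_d$, the field $(1-\eta_\varepsilon)w$ vanishes near $\Gamma_0$. Hence

$$\int k\,\sigma:\nabla w=\int k\,\sigma:\nabla(\eta_\varepsilon w),\qquad R(w)=R(\eta_\varepsilon w).$$

As $\varepsilon\to0$, the terms without $\nabla\eta_\varepsilon$ tend to zero. So do the contributions from discs of radius $O(\varepsilon)$ around the end points of $\Gamma_c$, since they are bounded by a constant times the $L^2$ norm of $\sigma$ on these discs.

On the remaining strip, $\nabla\eta_\varepsilon=n/\varepsilon$. Moreover, an $H^1$ extension of $\sigma$ satisfies $\sigma(\cdot-yn)\to\sigma$ in $L^2(\Gamma_c)$ as $y\to0$. We obtain

$$\int k\,\sigma:\nabla w=\int_{\Gamma_c}k_0\,\sigma n\cdot w,\qquad R(w)=\int_{\Gamma_c}h_0\,\sigma n\cdot w,$$

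and by density these identities hold for all $w\in W$.

If $v\in\mathcal U$ and $\zeta$ is smooth with $0\le\zeta\le1$, then $\tilde u+\zeta(v-\tilde u)\in\mathcal U$, so $R(\zeta(v-\tilde u))\ge0$. Hence $h_0\,\sigma n\cdot(v-\tilde u)\ge0$ almost everywhere on $\Gamma_c$. Because $|k_0|\le h_0$, the same holds with $h_0+k_0$ in place of $h_0$. Integration gives (23). ∎
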